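# When Are Linear Estimators of a Bounded Normal Mean Uniformly Nearly Minimax?

Claude

*Autonomous unpublished manuscript*

For a normal mean confined to an interval, the maximum squared error risk of the best linear estimator is within 25 percent of the minimax risk. We determine how far this phenomenon extends. Let $x\sim N(A\theta,I)$, where $\theta$ lies in the unit ball of a separable Banach space $\Theta$, and let a finite rank linear image $B\theta$ be estimated in the norm of a second such space $Y$. When $\Theta$ and $Y$ are infinite dimensional, we show that linear estimators are minimax up to a factor independent of $A$ and $B$ if and only if $\Theta$ has type 2 and $Y$ has cotype 2. A family of finite dimensional symmetric convex bodies admits one factor for all designs and all quadratic losses if and only if its type 2 constants are bounded. In contrast to recovery from noiseless data, no dimension-free factor exists for ellipsoids under supremum norm loss.

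*AMS 2020 subject classifications.* Primary 62C20; secondary 62F30, 46B07.

*Key words and phrases.* Minimax, bounded normal mean, linear estimator, type, cotype, convex order.

## 1. Introduction

If $x\sim N(\theta,1)$ and $|\theta|\le m$, the minimax estimator of $\theta$ under squared error loss is nonlinear. Casella and Strawderman (1981) found it for $m\le1.05$ and, approximately, for $1.4\le m\le1.6$. At $m=1.6$ their minimax risk is $.577$, against $m^2/(1+m^2)=.719$ for the best linear rule. This is essentially the largest relative gain. Ibragimov and Khas'minskii (1985) showed that the ratio of the two risks is bounded in $m$, and Donoho, Liu and MacGibbon (1990) bounded it by $1.25$.

Since exact minimax rules are rarely available, much work has asked when a vector mean behaves in the same way. The factor $1.25$ holds for a single linear functional over a symmetric convex set (Ibragimov and Khas'minskii, 1985; Donoho, 1994). It also holds for a directly observed mean in an orthosymmetric, convex and quadratically convex set (Donoho, Liu and MacGibbon, 1990). For ellipsoids, general designs and quadratic losses, a universal factor follows from Pathak, Wainwright and Xiao (2024). Juditsky and Nemirovski (2018a, b) treated general designs for large classes of sets and norms given by quadratic or matrix inequalities, at the price of logarithmic factors. For direct observation, Neykov (2023) found the minimax rate on every convex set, and Neykov (2025) used a type 2 assumption to obtain efficient estimators. In the other direction, linear rules can be far from minimax on $\ell_p$ balls under $\ell_q$ loss when $p<q<\infty$ (Donoho and Johnstone, 1994).

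We give a condition that is both necessary and sufficient. Fix the norm that bounds the parameter and the norm that measures the error, each on an infinite dimensional space. *Linear estimators are minimax up to one constant, for all designs and all finite rank linear targets, exactly when the first norm has type 2 and the second has cotype 2.* No basis, coordinate symmetry or relation between design and target is assumed.

Sufficiency is a statistical counterpart of the extension theorem of Maurey (1974), and its proof is short. Most of our work goes into necessity, which is false without noise. With exact data, linear recovery is optimal whenever the parameter norm is Hilbertian, and also whenever the error norm is a supremum norm (Micchelli and Rivlin, 1977; Packel, 1986). We show that with normal noise there is no uniform factor even when both conditions hold. For partial converses to Maurey's theorem in the noiseless setting, see Milman and Pisier (1986) and Casazza and Nielsen (2003).

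Section 2 gives the definitions and the quoted results. Sufficiency is proved in Section 3. Section 4 constructs problems in which linear estimators fail. Sections 5 and 6 establish the necessity of cotype 2 and of type 2, and the characterization is Theorem 6.1.

## 2. Notation

All Banach spaces are real, separable and nonzero. The Euclidean norm is $|\cdot|$, a prime denotes transposition, and symmetric matrices are ordered as quadratic forms. Throughout, $z$ is a standard normal vector and $g_1,g_2,\dots$ are independent $N(0,1)$ variables. For a linear map $H$ from $\mathbb R^n$ to a Banach space, put
$$\ell(H)=(E\|Hz\|^2)^{1/2}.$$

A *problem* for $(\Theta,Y)$ is a pair of bounded linear maps $A:\Theta\to\mathbb R^n$ and $B:\Theta\to Y$, where $n$ is arbitrary and $B$ has finite rank. We observe
$$x=A\theta+z,\qquad \|\theta\|\le1 .$$
Any other radius, and any nonsingular noise covariance, can be absorbed in $A$ and $B$. An estimator is a Borel map $\delta:\mathbb R^n\to Y$, with risk
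$$R(\theta,\delta)=E\|\delta(x)-B\theta\|^2 .$$
Define
$$r_N^2=\inf_\delta\sup_{\|\theta\|\le1}R(\theta,\delta),\qquad r_L^2=\inf_{H\ \mathrm{linear}}\ \sup_{\|\theta\|\le1}R(\theta,H).$$
Let $\mu(\Theta,Y)$ be the least constant such that $r_L\le\mu(\Theta,Y)\,r_N$ in every problem, or $\infty$ if there is none.

If a linear estimator $H$ has maximum risk $r^2$, then Jensen's inequality and the choice $\theta=0$ give
$$\|(B-HA)\theta\|\le r\|\theta\|\quad\text{for all }\theta,\qquad \ell(H)\le r. \tag{2.1}$$
In computing $r_N$ we may take $\delta$ bounded, since replacing it by $0$ when $\|\delta\|>2\|B\|$ reduces the loss. Enlarging the ball to radius $t\ge1$ multiplies each of $r_N$ and $r_L$ by at most $t$. To see this, average $t\,\delta(x/t+(1-t^{-2})^{1/2}\tilde z)$ over an independent copy $\tilde z$ of $z$.

The space $\Theta$ has *type 2* if, for some $T$ and all finite sequences,
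$$E\Big\|\sum g_i\theta_i\Big\|^2\le T^2\sum\|\theta_i\|^2 .$$
The least such $T$ is $T_2(\Theta)$. For $2\le q<\infty$, the space $Y$ has *cotype $q$* if, for some $C$ and all finite sequences,
$$\Big(\sum\|y_i\|^q\Big)^{2/q}\le C^2E\Big\|\sum g_iy_i\Big\|^2 .$$
The least such $C$ is $C_q(Y)$. Replacing the $g_i$ by independent random signs changes the constants but not the classes of spaces (Maurey and Pisier, 1976).

We say that a Banach space *contains* a finite dimensional normed space $S$ if there is a linear map $U$ from $S$ into it with $\|s\|\le\|Us\|\le2\|s\|$. We use three results from Banach space theory.

**(F1)** (Dvoretzky, 1961.) Every infinite dimensional space contains $\ell_2^n$ for all $n$.

**(F2)** (Maurey and Pisier, 1976.) Let $Y$ be infinite dimensional, and let $q\in[2,\infty]$ be the infimum of its cotypes, with $q=\infty$ if it has none. Then $Y$ contains $\ell_q^n$ for all $n$.

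**(F3)** (Pisier, 1982; see Pisier, 1989, Chapter 2, for the Gaussian form.) For each $n$ there is a constant $\kappa_n$ with the following property. If $\Theta$ does not contain $\ell_1^n$ and $\theta_1,\dots,\theta_d\in\Theta$, then there are $f_1,\dots,f_d\in\Theta^*$ such that
$$E\Big\|\sum g_jf_j\Big\|^2\le1,\qquad \Big(E\Big\|\sum g_j\theta_j\Big\|^2\Big)^{1/2}\le\kappa_n\sum f_j(\theta_j).$$

Statement (F3) is the $K$-convexity theorem. Its constant depends only on $n$ because the spaces in question have a common nontrivial type with a common constant, so that the theorem applies to the $\ell_2$ sum of any sequence of them.

## 3. Near minimaxity of linear estimators

The main result of this section is Theorem 3.1. We first show that a normal prior gives a lower bound for $r_N$, although it is not carried by the ball. Normal priors and Anderson's inequality are used for the same purpose by Juditsky and Nemirovski (2018b).

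**LEMMA 3.1.** *Let $\Gamma$ be a centered normal vector in a finite dimensional subspace of $\Theta$, independent of $z$, with $E\|\Gamma\|^2\le T^2$ for some $T\ge1$. Put $x=A\Gamma+z$ and $\Delta=B\Gamma-E(B\Gamma\mid x)$. Then*
$$(E\|\Delta\|^2)^{1/2}\le8.3\,T\,r_N .$$

**PROOF.** Fix $r>r_N$, and let $\delta$ have risk at most $(2Tr)^2$ on the ball of radius $2T$. Put $t=4Tr$. The vector $\Delta$ is centered normal and independent of $x$. Anderson's inequality, applied conditionally on $x$, and Markov's inequality give
$$P(\|\Delta\|>t)\le P(\|B\Gamma-\delta(x)\|>t)\le P(\|\Gamma\|>2T)+\frac{(2Tr)^2}{t^2}\le\frac12 .$$
Let $\sigma$ be the largest standard deviation of $f(\Delta)$ over functionals $f$ of norm one. Since $P(|f(\Delta)|\le t)\ge1/2$, we have $\sigma\le1.5t$. By the Gaussian isoperimetric inequality, $P(\|\Delta\|>t+\sigma s)\le P(g_1>s)$ for $s\ge0$. Hence
$$(E\|\Delta\|^2)^{1/2}\le t+\sigma/\sqrt2\le8.3\,Tr .$$
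Let $r$ decrease to $r_N$. □

**THEOREM 3.1.** *If $\Theta$ has type 2 and $Y$ has cotype 2, then, whatever their dimensions,*
$$\mu(\Theta,Y)\le17\,T_2(\Theta)\,C_2(Y).$$

**PROOF.** Write $T$ and $C$ for the two constants, both at least 1, and fix a problem. The map $(A,B)$ has finite rank. We can therefore choose $\theta_1,\dots,\theta_k$ in the unit ball so that the convex hull of their images, dilated by $1.02$, contains the image of the ball. Put
$$F_i(H)=\|(B-HA)\theta_i\|^2+C^2\ell(H)^2 .$$
The triangle inequality shows that
$$r_L\le1.02\sqrt2\,\Big(\inf_H\max_iF_i(H)\Big)^{1/2}. \tag{3.1}$$
The $F_i$ are convex, so separation in $\mathbb R^k$ provides a probability vector $(p_i)$ with
$$\inf_H\max_iF_i(H)=\inf_H\sum p_iF_i(H).$$

Let $\Gamma=\sum p_i^{1/2}g_i\theta_i$. Type 2 gives $E\|\Gamma\|^2\le T^2$. Let $H$ be the linear map with $E(B\Gamma\mid x)=Hx$, so that $\Delta=(B-HA)\Gamma-Hz$. The two summands are independent and centered, and so each has second moment at most $E\|\Delta\|^2$. Cotype 2 now gives
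$$\sum p_iF_i(H)\le C^2E\|(B-HA)\Gamma\|^2+C^2\ell(H)^2\le2C^2E\|\Delta\|^2 .$$
By (3.1) and Lemma 3.1, $r_L\le(1.02)(2)(8.3)\,TC\,r_N\le17\,TC\,r_N$. □

## 4. Problems in which linear estimators fail

The principal example of this section is Theorem 4.1. We begin with a lemma that transfers finite dimensional examples to any space containing them. The subspace need not be well complemented, because the design can supply accurate measurements of the other directions.

**LEMMA 4.1.** *If $\Theta$ contains the finite dimensional space $S$, then $\mu(S,Y)\le6\mu(\Theta,Y)$.*

**PROOF.** By the remark on radii in Section 2, it suffices to prove $\mu(S,Y)\le3\mu(\Theta,Y)$ when $S$ is a subspace of $\Theta$. Let $(A,B)$ be a problem for $(S,Y)$, with values $r_N$ and $r_L$. Take a bounded projection $Q$ of $\Theta$ onto $S$. Choose $f_1,\dots,f_k\in\Theta^*$ of norm one such that $\|s\|\le\frac54\max_j|f_j(s)|$ on $S$. For $M\ge1$, consider estimating $BQ\theta$ from
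$$x=AQ\theta+z,\qquad \tilde x_j=Mf_j(\theta-Q\theta)+\tilde z_j\quad(j\le k),$$
where $\tilde z$ is an independent standard normal vector. This is a problem for $(\Theta,Y)$. For $\theta\in S$ the added observations are pure noise, so its linear minimax risk is at least $r_L^2$.

Let $s_0\in S$ be a measurable minimizer of $\max_j|f_j(s_0)+\tilde x_j/M|$. If $\|\theta\|\le1$, this criterion is at most $1+\|\tilde z\|_\infty/M$ at $Q\theta$. Therefore
$$\|Q\theta-s_0\|\le\tfrac52(1+\|\tilde z\|_\infty/M),$$
which is at most 3 when $\|\tilde z\|_\infty\le M/5$.

Fix $r>r_N$, and let $\delta$ be a bounded estimator with risk at most $9r^2$ on the ball of radius 3 in $S$. Use the estimator $Bs_0+\delta(x-As_0)$. Given $\tilde z$, its risk is at most $9r^2$ if $\|\tilde z\|_\infty\le M/5$. Its loss is always bounded by a multiple of $(1+\|\tilde z\|_\infty)^2$, uniformly in $\theta$ and $M$. Its maximum risk is thus at most $9r^2+o(1)$ as $M\to\infty$, and $r_L\le3\mu(\Theta,Y)r$ follows. □

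The next lemma is the familiar failure on $\ell_p$ balls. The cotype assumption is needed because a linear estimator may take values outside the copy of $\ell_q^n$.

**LEMMA 4.2.** *Let $1\le p<q$ and $2\le q<\infty$. If $Y$ contains $\ell_q^n$ for all $n$ and has cotype $s$ for all $s>q$, then $\mu(\ell_p^n,Y)\to\infty$.*

**PROOF.** Let $\sigma=n^{-1/q}$ and $A=I/\sigma$, and let $B$ be the embedding of $\ell_q^n$ in $Y$. Suppose $H$ has maximum risk $r^2\le1/4$. By (2.1), $\|He_i\|\ge\sigma/2$ for each coordinate vector $e_i$. Cotype $s$ then gives
$$r\ge\ell(H)\ge\frac{n^{1/s-1/q}}{2C_s(Y)} .$$

Now let $\hat\theta$ minimize $\|\sigma x-\hat\theta\|_\infty$ over the unit ball of $\ell_p^n$. Then $\|\hat\theta-\theta\|_\infty\le2\sigma\|z\|_\infty$ and $\|\hat\theta-\theta\|_p\le2$, so
$$\|\hat\theta-\theta\|_q\le2(\sigma\|z\|_\infty)^{1-p/q}.$$
Hence $r_N=O\big((n^{-1/q}\sqrt{\log n})^{1-p/q}\big)$. Choose $s$ with $0<1/q-1/s<(1-p/q)/q$. □

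For supremum norm loss a different mechanism is required. In the following construction each coordinate of $B\theta$ is a sum along a path in a tree. The location of the signal deep in the tree reveals which few directions matter at the earlier levels, and a linear rule cannot use this information.

**THEOREM 4.1.** *For every positive integer $J$ there are $d$ and $N$ such that $\mu(\ell_2^d,\ell_\infty^N)\ge\sqrt J/16$.*

**PROOF.** For $j=1,\dots,J$ define recursively
$$M_j=2^{n_1+\dots+n_{j-1}},\qquad n_j=6J^5M_j,$$
with $M_1=1$. A *path* is a sequence $a=(a_1,\dots,a_J)$ with $a_j\in\{-1,1\}^{n_j}$. Its *node* at level $j$ is $a(j)=(a_1,\dots,a_{j-1})$. There are $M_j$ nodes at level $j$.

The parameter has one block $\theta_b\in\mathbb R^{n_j}$ for each node $b$ of each level $j$. We observe $x=\theta+z$. Put
$$q_b=\frac{|\theta_b|^2}{n_j},\qquad \|\theta\|^2=\frac1J\sum_bq_b,\qquad (B\theta)_a=\sum_{j=1}^J\frac{a_j'\theta_{a(j)}}{n_j}. \tag{4.1}$$
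The parameter norm is Hilbertian, and the error norm is the maximum over paths. The $j$th term of $(B\theta)_a$ is at most $q_{a(j)}^{1/2}$ in absolute value. In particular $|(B\theta)_a|\le J$ on the unit ball.

*Linear estimators.* Let $H$ have rows $h_a'$ and maximum risk $r^2$. Define a random path $\alpha$ recursively, taking $\alpha_j$ to be the vector of signs of the block $z_{\alpha(j)}$. The vector $\theta^a=E(z\mid\alpha=a)$ equals $\sqrt{2/\pi}\,a_j$ in block $a(j)$ and vanishes in the blocks off the path. Thus $\|\theta^a\|\le1$ and $(B\theta^a)_a=\sqrt{2/\pi}\,J$. The two parts of (2.1) give
$$r\ge E\,h_\alpha'z=E\,h_\alpha'\theta^\alpha\ge\sqrt{2/\pi}\,J-r .$$
Therefore $r_L\ge J/\sqrt{2\pi}$.

*A nonlinear estimator.* Fix $\theta$ in the unit ball. For a node $b$ of level $j$, the statistic $\hat q_b=|x_b|^2/n_j-1$ has mean $q_b$ and variance $(2+4q_b)/n_j\le6J/n_j$. Let $G$ be the event that $|\hat q_b-q_b|\le1/J$ for all $b$. Chebyshev's inequality gives
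$$P(G^c)\le\sum_j6J^3M_j/n_j=1/J .$$
Call $b$ *marked* if $\hat q_b\ge2/J$. On $G$, every unmarked node has $q_b<3/J$. Also on $G$, every marked node belongs to the nonrandom set $D=\{b:q_b\ge1/J\}$, which has at most $J^2$ elements.

For a node $b=a(k)$, the partial sum
$$S_b(x)=\sum_{j<k}a_j'x_{a(j)}/n_j$$
depends on $a$ only through $b$. Estimate $(B\theta)_a$ by $S_b(x)$, truncated to $[-J,J]$, where $b$ is the deepest marked node on $a$. If there is no marked node on $a$, use $0$.

On $G$, the terms of (4.1) before the level of $b$ are estimated with total error $S_b(z)$. The term at that level is at most $\sqrt J$ in absolute value, and the later terms contribute at most $J\sqrt{3/J}$. Simultaneously for all paths, the error on $G$ is therefore at most
$$\Big(\sum_{b\in D}S_b(z)^2\Big)^{1/2}+\sqrt J+\sqrt{3J}.$$
Here $E\sum_{b\in D}S_b(z)^2\le J^3/n_1\le1$. On $G^c$ the error is at most $2J$. Consequently
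$$r_N\le1+\sqrt J+\sqrt{3J}+2\sqrt J\le6\sqrt J .$$
Since $6\sqrt{2\pi}<16$, the theorem follows. □

## 5. The necessity of cotype 2

Together with (F2), the examples of Section 4 force $Y$ to have cotype $q$ for every $q>2$. This does not imply cotype 2, and Theorem 5.1 closes the gap. Its proof uses the estimation error under a nearly least favorable prior, for which we need two lemmas.

Write $\xi\prec z$ if $E\varphi(\xi)\le E\varphi(z)$ for every convex function $\varphi$ on $\mathbb R^n$. Such a vector $\xi$ is centered and has $\operatorname{Cov}\xi\le I$. Call $\xi$ a *logit vector* if it is distributed as $E(z\mid\omega)$, where $\omega$ takes finitely many values and
$$P(\omega=i\mid z)=q_i(z)=\frac{\exp(a_i'z+b_i)}{\sum_j\exp(a_j'z+b_j)} . \tag{5.1}$$
The useful feature of (5.1) is that each $q_i$ is log-concave. This device is not new. It is the form taken by maximum entropy martingale couplings, and a related use of log-concavity appears in Hua, Song and Tudose (2026).

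**LEMMA 5.1.** *If $\xi\prec z$, there are logit vectors $\xi^{(k)}$ such that $\operatorname{Cov}\xi^{(k)}\to\operatorname{Cov}\xi$ and $E\|u\xi^{(k)}\|^2\to E\|u\xi\|^2$ for every linear map $u:\mathbb R^n\to Y$.*

**PROOF.** Conditional expectations of $\xi$ on finite partitions are also dominated by $z$, and they approximate $\xi$ in $L^2$. We may thus suppose that $\xi$ takes finitely many values $v_i$, with probabilities $p_i>0$. Consider the smooth function
$$G(a,b)=E\log\sum_i\exp(a_i'z+b_i)-\sum_ip_i(a_i'v_i+b_i).$$
Applying $\xi\prec z$ to $\varphi(y)=\max_i(a_i'y+b_i)$ shows that $G\ge0$. At a minimizer of $G+\varepsilon|(a,b)|^2$, the gradient of $G$ therefore has length at most $2(\varepsilon G(0,0))^{1/2}$. The components of this gradient are
$$E\,zq_i(z)-p_iv_i\qquad\text{and}\qquad Eq_i(z)-p_i .$$
As $\varepsilon\to0$ we obtain $P(\omega=i)\to p_i$ and $E(z\mid\omega=i)\to v_i$. □

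A sum of $m$ independent vectors dominated by $z$ is dominated by $m^{1/2}z$. The next lemma lowers the exponent to $1/3$ for suitably dependent copies of a vector with small covariance, at the cost of a remainder whose covariance is equally small.

**LEMMA 5.2.** *Let $m\ge8$ be an integer, and let $\xi$ be a logit vector with $\operatorname{Cov}\xi\le\lambda I$, where $\lambda\le m^{-2/3}$. There are copies $\xi_1,\dots,\xi_m$ of $\xi$, conditionally independent and identically distributed given a standard normal vector $z$, such that*
$$\xi_1+\dots+\xi_m=m^{1/3}(V+\Delta),\qquad V\prec z,\qquad E\Delta\Delta'\le4\lambda I .$$

**PROOF.** Let $q_i$ be as in (5.1). Write $v_i=E(z\mid\omega=i)$ and $\Sigma=\operatorname{Cov}\xi$, and put $\sigma=m^{-1/3}\le1/2$. With $z,\tilde z_1,\dots,\tilde z_m$ independent and standard normal, set
$$z_k=\sigma z+(1-\sigma^2)^{1/2}\tilde z_k .$$
Given these vectors, draw $\omega_1,\dots,\omega_m$ independently, with $\omega_k$ having probabilities $q_i(z_k)$. Put $\xi_k=v_{\omega_k}$. These are copies of $\xi$, conditionally independent and identically distributed given $z$.

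We first bound $h(z)=E(\xi_1\mid z)$. The function $\bar v=\sum_iq_iv_i$ satisfies
$$E\bar v(z)=0,\qquad E\,\bar v(z)z'=\Sigma,\qquad \operatorname{Cov}\bar v(z)\le\Sigma .$$
By Mehler's formula, $h$ is obtained from $\bar v$ by multiplying its Hermite component of degree $j$ by $\sigma^j$. Since $\lambda\le\sigma^2$,
$$E\,h(z)h(z)'\le\sigma^2\Sigma^2+\sigma^4\Sigma\le2\sigma^4\lambda I. \tag{5.2}$$

Next let $L_i(z)=P(\omega_1=i\mid z)$ and $f_i=\nabla\log L_i$. The functions $f_i$ are smooth and bounded. Put $\gamma=\sigma^2/(1-\sigma^2)$. By Prékopa's theorem $L_i$ is log-concave. Also $L_i(z)e^{\gamma|z|^2/2}$ is a Laplace transform, and so is log-convex. Hence
$$0\le-\nabla f_i\le\gamma I. \tag{5.3}$$
Write $s_k=f_{\omega_k}(z)$. Differentiating $\sum_iL_i=1$ once and twice gives the usual identities
$$E(s_1\mid z)=0,\qquad E\,s_1s_1'=-E\,\nabla f_{\omega_1}(z). \tag{5.4}$$
Normal integration by parts, applied to $L_i$ and to $\prod_kL_{i_k}$, gives
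$$E(s_1\mid\omega_1)=E(z\mid\omega_1)=\sigma\xi_1,\qquad E\Big(\sum_ks_k\Bigm|\omega_1,\dots,\omega_m\Big)=V, \tag{5.5}$$
where $V=E(z\mid\omega_1,\dots,\omega_m)\prec z$.

Let $c_k=s_k-\sigma\xi_k$. Given $\omega_1=i$, the density of $z$ is the standard normal density times a log-concave function. By the inequality of Brascamp and Lieb (1976), this conditional law satisfies $\operatorname{Var}\psi\le E|\nabla\psi|^2$. Apply this to linear combinations of the coordinates of $f_i$, and use (5.3)–(5.5):
$$E\,c_1c_1'\le E(\nabla f_{\omega_1}(z))^2\le\gamma\,E\,s_1s_1'=\gamma(\sigma^2\Sigma+E\,c_1c_1').$$
Since $\gamma/(1-\gamma)\le2\sigma^2$, it follows that
$$E\,c_1c_1'\le2\sigma^4\lambda I. \tag{5.6}$$

Put $\Delta=-E(\sum_kc_k\mid\omega_1,\dots,\omega_m)$. By (5.5), $\sigma\sum_k\xi_k=V+\Delta$. Given $z$, the $c_k$ are independent with common mean $-\sigma h(z)$. Jensen's inequality, (5.2) and (5.6) yield
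$$E\Delta\Delta'\le m\,E\,c_1c_1'+m^2\sigma^2E\,h(z)h(z)'\le(2m\sigma^4+2m^2\sigma^6)\lambda I\le4\lambda I.\qquad\square$$

**THEOREM 5.1.** *If $M=\sup_d\mu(\ell_2^d,Y)$ is finite, then $Y$ has cotype 2.*

**PROOF.** We may assume that $Y$ is infinite dimensional. Let $q$ be as in (F2). If $q=\infty$, then $Y$ contains every $\ell_\infty^N$. By the Hahn–Banach theorem each embedding has a left inverse $Y\to\ell_\infty^N$ of norm at most one. Hence $\mu(\ell_2^d,\ell_\infty^N)\le2M$, contrary to Theorem 4.1. Lemma 4.2 with $p=2$ excludes $2<q<\infty$. Thus $q=2$, and $Y$ has cotype $5/2$. Let $c$ be the corresponding constant for random signs.

*An extremal target.* For a linear map $u:\mathbb R^n\to Y$ define
$$\pi_2(u)=\inf\{(\operatorname{tr}w)^{1/2}:\ w\ge0,\ \|uy\|^2\le y'wy\ \text{for all }y\}.$$
This is Pietsch's form of the 2-summing norm. The triangle inequality can be checked directly: if $w_1,w_2$ serve for $u_1,u_2$ and have traces $t_1^2,t_2^2$, then $(t_1+t_2)(w_1/t_1+w_2/t_2)$ serves for $u_1+u_2$. Let
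$$D_n=\sup_{u\ne0}\pi_2(u)/\ell(u)\le\sqrt n .$$
Since $\sum_i\|ue_i\|^2\le\pi_2(u)^2$, it is enough to bound $D_n$ independently of $n$.

Fix $n$, write $D=D_n$, and choose $u$ with $\ell(u)=1$ and $\pi_2(u)\ge D/2$. For a random vector $\xi$ put $[\xi]=(E\|u\xi\|^2)^{1/2}$. Then
$$[\xi]\le1\ \text{ if }\xi\prec z,\qquad\qquad [\xi]\le D\sqrt t\ \text{ if }E\xi\xi'\le tI. \tag{5.7}$$

Let $w$ be any positive definite matrix of trace $D^2$. Consider estimating $u\theta$ from $x=\theta+z$ on the ellipsoid $\theta'w\theta\le1$. If $H$ has maximum risk $r^2$, then (2.1) gives $\pi_2(u-H)\le rD$ and $\pi_2(H)\le D\ell(H)\le rD$. So $r_L\ge1/4$, and by hypothesis $r_N\ge1/(4M)$.

*An error vector with small covariance.* Apply Wald's minimax theorem, with the image of the ellipsoid as the compact convex action space. There is a prior on the ellipsoid under which every estimator with values in that image has average risk at least $1/(20M^2)$. Under this prior let
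$$\xi=\tfrac12\big(\theta-E(\theta\mid x)\big)=\tfrac12\big(E(z\mid x)-z\big).$$
The second expression shows that $\xi\prec z$. The first shows that $E\xi'w\xi\le1/4$ and $[\xi]^2\ge2\beta$, where $\beta=1/(160M^2)$. Therefore
$$\sup_{\xi\prec z}\big\{[\xi]^2-4\beta\operatorname{tr}(w\operatorname{Cov}\xi)\big\}\ge\beta. \tag{5.8}$$
By continuity, (5.8) holds for all $w\ge0$ of trace $D^2$.

The pairs $([\xi]^2,\operatorname{Cov}\xi)$ with $\xi\prec z$ form a bounded set, which is convex because mixing preserves domination. The finite dimensional minimax theorem, applied to its closure, turns (5.8) into
$$\sup_{\xi\prec z}\big\{[\xi]^2-4\beta D^2\|\operatorname{Cov}\xi\|_{\rm op}\big\}\ge\beta .$$
By Lemma 5.1, some logit vector $\xi$ makes the expression in braces exceed $\beta/2$. Since $[\xi]\le1$, this vector satisfies
$$[\xi]^2\ge\beta/2,\qquad \operatorname{Cov}\xi\le\lambda I,\qquad\text{where }\lambda=\frac1{4\beta D^2}. \tag{5.9}$$

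*Conclusion.* Suppose that $m\ge8$ and $\lambda\le m^{-2/3}$. Take $\xi_1,\dots,\xi_m$ from Lemma 5.2, and let $S$ be their sum. By (5.7),
$$[S]\le m^{1/3}(1+2D\sqrt\lambda)=m^{1/3}(1+\beta^{-1/2}).$$
Let $h=E(\xi_1\mid z)$, and let $\varepsilon_k$ be independent random signs. Symmetrization conditional on $z$ gives $[\sum\varepsilon_k(\xi_k-h)]\le2[S]$. Also $[\sum\varepsilon_kh]=\sqrt m\,[h]\le[S]$, because $mh=E(S\mid z)$. Hence $[\sum\varepsilon_k\xi_k]\le3[S]$.

On the other hand, cotype $5/2$ and Hölder's inequality give
$$c^2\Big[\sum\varepsilon_k\xi_k\Big]^2\ge E\Big(\sum\|u\xi_k\|^{5/2}\Big)^{4/5}\ge m^{-1/5}E\sum\|u\xi_k\|^2=m^{4/5}[\xi]^2 .$$
With (5.9), these bounds imply
$$m^{2/5}(\beta/2)^{1/2}\le3c\,m^{1/3}(1+\beta^{-1/2}).$$
This is false for some $m\ge8$ depending only on $M$ and $c$. For that $m$ we must have $\lambda>m^{-2/3}$, that is, $D_n^2<m^{2/3}/(4\beta)$. The bound does not involve $n$. □

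## 6. The necessity of type 2

One more lemma is needed for the characterization. It applies to parameter spaces of any dimension.

**LEMMA 6.1.** *Let $Y$ be infinite dimensional and of cotype 2. If $\mu(\Theta,Y)\le M<\infty$, then $T_2(\Theta)$ is bounded by a number depending only on $M$ and $Y$.*

**PROOF.** By (F1), Lemma 4.2 applies with $p=1$ and $q=2$. So there is an $n$, depending only on $M$ and $Y$, with $\mu(\ell_1^n,Y)>6M$. By Lemma 4.1, $\Theta$ does not contain $\ell_1^n$, and (F3) is available.

Take $\theta_1,\dots,\theta_k$ with $\sum\|\theta_i\|^2=1$, and let $d$ be the dimension of their span. Choose an isomorphism $U$ of $\mathbb R^d$ onto the span such that $\theta_i=Ua_i$ with $\sum a_ia_i'=I$. Then $\sum g_i\theta_i$ is distributed as $Uz$, so we must bound $\ell(U)$. Put $K=\{s:\|Us\|\le1\}$.

Apply (F3) to $Ue_1,\dots,Ue_d$, and define a matrix $v$ by $(vs)_j=f_j(Us)$. Then $\operatorname{tr}v\ge\ell(U)/\kappa_n$ and $E\sup_{s\in K}z'vs\le1$. Let $w=(v'v)^{1/2}$. Polar decomposition and the rotation invariance of $z$ give
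$$\operatorname{tr}w\ge\ell(U)/\kappa_n,\qquad E\sup_{s\in K}z'ws\le1. \tag{6.1}$$

Let $W$ embed $\ell_2^d$ in $Y$ as in (F1), and put $B=Ww^{1/2}$. Consider estimating $Bs$ from $x=s+z$, with $s\in K$. Let $\hat s$ minimize $(x-\hat s)'w(x-\hat s)$ over $K$. The first order condition gives
$$(\hat s-s)'w(\hat s-s)\le z'w(\hat s-s).$$
By (6.1) the right side has expectation at most one. Thus $r_N\le2$, and Lemma 4.1 gives $r_L\le12M$.

If $H$ has maximum risk $r^2$, then (2.1) and cotype 2 yield
$$(\operatorname{tr}w)^{1/2}\le\Big(\sum\|Ba_i\|^2\Big)^{1/2}\le\Big(\sum\|(B-H)a_i\|^2\Big)^{1/2}+\Big(\sum\|Ha_i\|^2\Big)^{1/2}\le r+C_2(Y)\,r .$$
Letting $r$ decrease to $r_L$ and using (6.1), we conclude that
$$\ell(U)\le144\,\kappa_nM^2(1+C_2(Y))^2.\qquad\square$$

**THEOREM 6.1.** *Let $\Theta$ and $Y$ be infinite dimensional separable real Banach spaces. Then $\mu(\Theta,Y)<\infty$ if and only if $\Theta$ has type 2 and $Y$ has cotype 2.*

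**PROOF.** Sufficiency is Theorem 3.1. Suppose $\mu(\Theta,Y)<\infty$. By (F1) and Lemma 4.1, $\sup_d\mu(\ell_2^d,Y)<\infty$. Theorem 5.1 shows that $Y$ has cotype 2, and Lemma 6.1 then shows that $\Theta$ has type 2. □

Some assumption on dimension is unavoidable. If $Y=\mathbb R$, the theorem on linear functionals quoted in Section 1 gives $\mu(\Theta,Y)^2\le1.25$ for every $\Theta$.

We now return to a bounded normal mean in $\mathbb R^d$ under quadratic loss. For a convex body $K$ symmetric about the origin, let $\Theta_K$ be $\mathbb R^d$ with unit ball $K$. Put $T_2(K)=T_2(\Theta_K)$ and $\mu(K)=\mu(\Theta_K,\ell_2)$. Thus $\mu(K)^2$ is the supremum, over all designs and all quadratic losses, of the ratio of the linear minimax risk on $K$ to the minimax risk.

**THEOREM 6.2.** *A family of symmetric convex bodies, of arbitrary finite dimensions, satisfies $\sup\mu(K)<\infty$ if and only if it satisfies $\sup T_2(K)<\infty$. Moreover $\mu(K)\le17\,T_2(K)$ for every such body.*

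**PROOF.** Apply Theorem 3.1 and Lemma 6.1 with $Y=\ell_2$, for which $C_2(Y)=1$. □

As an example of Theorem 6.1, take $\Theta=L_p[0,1]$ and $Y=L_q[0,1]$, with $C[0,1]$ standing for the index $\infty$. The known types and cotypes of these spaces give
$$\mu(L_p,L_q)<\infty\quad\text{if and only if}\quad1\le q\le2\le p<\infty .$$
In this range $T_2(L_p)\le\sqrt p$ and $C_2(L_q)\le\sqrt{\pi/2}$, so $r_L\le22\sqrt p\,r_N$ in every problem, with no logarithmic factor. The same bound holds for subspaces of $L_p$, which include the Sobolev spaces of integer order with their usual norms.

The necessity statements have two limitations. They are qualitative, in that we have not determined how fast $\mu$ must grow with the type and cotype constants. They also concern the worst design and target, and a particular problem may be much more favorable to linear rules. For example, cubes have unbounded type 2 constants. Yet a directly observed mean in a cube, under squared error loss, splits into copies of the problem of Casella and Strawderman, and there the factor $1.25$ holds in every dimension.
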